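\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\done}{\hfill$\blacksquare$}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{prob}{\textbf{Problem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{defn}{\textbf{Definition}}
\newtheorem{asm}{\textbf{Assumption}}
\newtheorem{rem}{\textbf{Remark}}

\begin{document}
\title{A Sharp Convergence Rate for Composite Bernstein Optimal Control under Calmness and Growth Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we prove an error bound for the composite Bernstein collocation method of MacLin et al., with $K$ segments of length $O(1/K)$ and degree $N\ge2$. The existing consistency theorem gives no rate, and assumes both a smooth optimal control and convergence of the discrete solutions to a smooth limit. We assume instead that the data have Lipschitz derivatives, that the constraints are bounded and qualified, and that the problem is calm, with quadratic $L^1$ growth in any inputs that are coupled with the state. If the relaxation bound is a sufficiently large multiple of $1/(K^2N)$, the optimal cost then converges at the rate $1/(K^2N)$ in two cases. The first covers control-affine problems that are convex in the input, with pure state constraints, and requires no regularity of the optimal control. The second covers general dynamics and mixed constraints, provided that the optimal control is piecewise smooth and its break points are available as knots. Examples show that the rate is sharp and that cubic growth is not sufficient.
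\end{abstract}

\section{Introduction}\label{sec:intro}
Direct methods replace an optimal control problem by a nonlinear program, and their accuracy is usually tied to the regularity of the optimal control. High-order estimates for Runge--Kutta and pseudospectral methods rest on smoothness and coercivity \cite{dhv,radau}. For nonsmooth controls, second-order schemes are known for linear and for strongly convex differential inclusions \cite{veliov92,veliov89}, and for linear-quadratic bang-bang problems \cite{scarinci}. These results do not include state constraints, for which the classical estimates concern the Euler method and are of first order \cite{dh,baier}.

Bernstein methods impose the dynamics and the constraints on the control points of a polynomial, so that convex constraints hold at all times. MacLin, Cichella, Patterson, Acheson and Gregory \cite{maclin} introduced the composite version, with $K$ polynomials of degree $N$. They showed that a given $\mathcal C^2$ function is approximated with error $O(1/(K^2N))$, and this rate has motivated later work \cite{hammond,gorman}. Their main result on the control problem, \cite[Theorem 2]{maclin}, is qualitative. It states that if the optimal state and control are of class $\mathcal C^3$ and $\mathcal C^2$, and if the discrete optimal control polygons converge to a limit of the same smoothness, then the limit is optimal. The analyses of a single polynomial in \cite{cichella18,cichella26} also assume convergence.

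The approximation rate does not carry over directly to the nonlinear program. Samples of a smooth trajectory violate the discrete dynamics by an amount of order $1/(KN)$, and a relaxation bound of that size can cause an error of the same order in the cost. Moreover, each segment has $N+1$ dynamic constraints but only $N$ increments, and feasible control points may oscillate.

This paper establishes the rate $1/(K^2N)$ for the optimal cost of that program, for $N\ge2$, segments of length $O(1/K)$ and a suitable relaxation bound. Either $K$ or $N$ may remain fixed, and nothing is assumed about the discrete solutions. For control-affine problems that are convex in the input and have no mixed constraints, the optimal control need only be measurable, and the knots need not follow its switches. For other problems, we require a piecewise smooth optimal control whose break points are available as knots. In exchange, we use hypotheses that \cite{maclin} does not: Lipschitz derivatives of the data, bounded and qualified constraints, and calmness with quadratic growth in the inputs that are coupled with the state. When the inputs enter the dynamics, cost and constraints additively, no growth is required. The first case then includes singular arcs, chattering and state constraints of any order. The main tool is a smoothing operator that cancels the quadrature error of a composite approximant to second order on all Lipschitz functions.

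Section \ref{sec:problem} states the control problem, and Section \ref{sec:approx} gives the approximation results. Section \ref{sec:method} proves feasibility and the error bound. Section \ref{sec:knots} discusses the knots, Section \ref{sec:examples} contains applications and sharpness examples, and Section \ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

\section{Problem Statement}\label{sec:problem}
We rescale time to $[0,1]$, denote the final time by $T$, and sort the path constraints into input, state and mixed constraints.

\begin{prob}[Problem $P$]
Over absolutely continuous $x$, measurable $u$ and $T\in[T_-,T_+]$, minimize
\[
I(x,u,T)=E(x(0),x(1),T)+T\int_0^1F(x(t),u(t))\,dt
\]
subject to $e(x(0),x(1),T)=0$ and, for almost all $t$,
\[
\dot x(t)=Tf(x(t),u(t)),\qquad u(t)\in U,\qquad g(x(t))\le0,\qquad h(x(t),u(t))\le0 .
\]
\end{prob}

The optimal cost is denoted by $I^*$. Vector inequalities and positive parts are taken componentwise, and $\mathcal C^{1,1}$ is the class of functions with locally Lipschitz derivative.

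\begin{asm}\label{asm:data}
The functions $f,F,g,h$ are $\mathcal C^{1,1}$, and $E,e$ are locally Lipschitz. The sets $U$ and $X=\{x:g(x)\le0\}$ are compact, and $0<T_-\le T_+<\infty$.
\end{asm}

Fix a matrix $\Pi$ and a constant $L$ such that
\begin{equation}\label{eq:Pi}
\|G_x(x,u)-G_x(x,v)\|\le L\|\Pi(u-v)\|,\qquad G\in\{f,F,h\},\quad x\in\conv X,\quad u,v\in U .
\end{equation}
We call $\Pi u$ the \emph{coupled input}. The identity is always a valid choice of $\Pi$. If each of $f,F,h$ is the sum of a function of $x$ and a function of $u$, we may take $\Pi=0$.

\begin{defn}
Problem $P$ is \emph{input-convex} if $U$ is convex, $f$ is affine in $u$, $F$ is convex in $u$, and there is no mixed constraint $h$.
\end{defn}

\begin{defn}\label{def:cq}
A feasible triple $(x,u,T)$ is \emph{qualified} if there are a Lipschitz function $\zeta$, a bounded function $\omega$ and numbers $\beta,\theta_0>0$ with the following property. For almost all $t$ and all $\theta\in[0,\theta_0]$, the functions $x^\theta=x+\theta\zeta$ and $u^\theta=u+\theta\omega$ satisfy
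\[
e(x^\theta(0),x^\theta(1),T)=0,\quad u^\theta(t)\in U,\quad g(x^\theta(t))\le-\beta\theta,\quad h(x^\theta(t),u^\theta(t))\le-\beta\theta .
\]
\end{defn}

Input-convexity involves no convexity in the state, so obstacles are allowed. In Definition \ref{def:cq}, the pair $(x^\theta,u^\theta)$ need not satisfy the dynamics, so the order of the state constraints is not restricted.

\section{Composite Bernstein Approximation}\label{sec:approx}
Fix $C_t\ge1$. Throughout, $K\ge1$, $N\ge2$, and the knots $0=t_0<\dots<t_K=1$ satisfy
\begin{equation}\label{eq:mesh}
\ell_k:=t_k-t_{k-1}\le C_t/K,\qquad k=1,\dots,K,
\end{equation}
as in \cite[Definition 1]{maclin}. We set
\[
\eps=\frac{C_t}{K\sqrt N},\qquad n=\lfloor N/2\rfloor,\qquad M+1=K(N+1).
\]
Constants $C$, and those in $O(\cdot)$, never depend on $K$, $N$, the knots or the relaxation bound. In this section they are absolute.

Number the pairs $(k,i)$, $1\le k\le K$, $0\le i\le N$, lexicographically by $j=0,\dots,M$. For $j=(k,i)$, let
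\[
b_j(t)=\binom Ni\frac{(t-t_{k-1})^i(t_k-t)^{N-i}}{\ell_k^N},\qquad
\tau_j=t_{k-1}+\frac{i\ell_k}N,\qquad w_j=\frac{\ell_k}{N+1},
\]
with $b_j=0$ outside the $k$th segment. Then $\int b_j\,dt=w_j$ and, away from the knots,
\begin{equation}\label{eq:moments}
\sum_jb_j(t)=1,\qquad \sum_jb_j(t)\tau_j=t,\qquad \sum_jb_j(t)(\tau_j-t)^2\le\eps^2 .
\end{equation}
Divide $[0,1]$ into consecutive closed \emph{cells} of lengths $w_0,\dots,w_M$. The $j$th cell contains $\tau_j$, and $w_j\le\eps$.

An array $a=(a_j)$ is \emph{continuous} if $a_{(k,N)}=a_{(k+1,0)}$ for all $k<K$. The derivative of $\sum_ja_jb_j$ is $\sum_j(\cD a)_jb_j$, where
\begin{equation}\label{eq:D}
(\cD a)_j=\frac{i(a_j-a_{j-1})+(N-i)(a_{j+1}-a_j)}{\ell_k},\qquad j=(k,i),
\end{equation}
and terms with a zero factor are omitted. This is the degree-elevated differentiation matrix of \cite{maclin}; see also \cite[Lemma 5]{cichella26}. Define
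\[
\kappa_k(v)=2^{-N}\sum_{i=0}^N(-1)^i\binom Niv_{(k,i)} .
\]
This functional is bounded by $\max_i\|v_{(k,i)}\|$. It equals one on the sequence $(-1)^i$ and vanishes on polynomials in $i$ of degree less than $N$.

\begin{lem}\label{lem:D}
(i) An array $v$ equals $\cD a$ for a continuous array $a$ if and only if $\kappa_k(v)=0$ for every $k$. The entry $a_0$ can be prescribed.

(ii) For every continuous array $a$ and every index $J$,
\[
\Big\|a_J-a_0-\sum_{j\le J}w_j(\cD a)_j\Big\|\le4\eps\max_j\|(\cD a)_j\| .
\]
\end{lem}
\textbf{Proof:} See Appendix \ref{app:D}.

For nonsmooth trajectories, our control points will be averages rather than samples. We write $\mu\phi=\int\phi\,d\mu$.

\begin{defn}
A family $(\mu_j)$ of probability measures on $[0,1]$ is \emph{localized} if $\int(t-\tau_j)^4d\mu_j(t)\le C\eps^4$ for all $j$.
\end{defn}

\begin{lem}\label{lem:avg}
The family $\lambda_j=b_j\,dt/w_j$ is localized. There are also localized families $(\rho_j)$ and $(\pi_j)$ such that the following holds for every Lipschitz $\phi$ and every bounded measurable $\varphi$.

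(i) The array $\rho\phi=(\rho_j\phi)$ is continuous, $\rho_0\phi=\phi(0)$, $\rho_M\phi=\phi(1)$, and $(\cD\rho\phi)_j=\pi_j\dot\phi$.

(ii) The measure $\sum_jw_j\pi_j$ is Lebesgue measure, and
\[
\Big\|\sum_jw_j\rho_j\phi-\int_0^1\phi\,dt\Big\|\le2\eps^2\Lip\phi .
\]

(iii) On each segment, $\rho_{(k,i)}\phi$ and $\pi_{(k,i)}\varphi$ are polynomials in $i$ of degrees at most $n$ and $n-1$, respectively. Moreover, $\|\rho_{(k,i+1)}\phi-\rho_{(k,i)}\phi\|\le(\ell_k/N)\Lip\phi$.
\end{lem}
\textbf{Proof:} See Appendix \ref{app:avg}.

\begin{lem}\label{lem:sum}
(i) If $(\mu_j)$ is localized and $\Omega$ is nondecreasing on $[0,1]$, then
\[
\sum_jw_j\int(\eps+|t-\tau_j|)\,|\Omega(t)-\Omega(\tau_j)|\,d\mu_j(t)\le C\eps^2\big(\Omega(1)-\Omega(0)\big).
\]

(ii) For every Lipschitz $\phi$ and every index $J$,
\[
\Big\|\sum_{j\le J}w_j(\rho_j\phi-\pi_j\phi)\Big\|\le C\eps^2\Lip\phi .
\]
\end{lem}
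\textbf{Proof:} See Appendix \ref{app:sum}.

Lemma \ref{lem:avg}(ii) has the same order as the quadrature bound for sampled coefficients in \cite[Lemma 3]{maclin}, but it uses one derivative instead of two. This gain is what allows measurable controls.

\section{Analysis of the Direct Method}\label{sec:method}
Let $\cT$ be a nonempty set of knot vectors satisfying \eqref{eq:mesh}. A single element corresponds to fixed knots, and a larger set to optimized knots. Let $\delta\ge0$ be the relaxation bound.

\begin{prob}[Problem $P_M$]
Over continuous arrays $\bar x$, arrays $\bar u$, $T\in[T_-,T_+]$ and knots in $\cT$, minimize
\[
I_M=E(\bar x_0,\bar x_M,T)+T\sum_jw_jF(\bar x_j,\bar u_j)
\]
subject to $e(\bar x_0,\bar x_M,T)=0$ and, for $j=0,\dots,M$,
\begin{gather}
\|T^{-1}(\cD\bar x)_j-f(\bar x_j,\bar u_j)\|\le\delta,\label{eq:dyn}\\
\bar u_j\in U,\qquad g(\bar x_j)\le0,\qquad h(\bar x_j,\bar u_j)\le0 .\label{eq:path}
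\end{gather}
\end{prob}

This is \cite[Problem 2]{maclin} in rescaled time, with the bounds on $T$ added. Our weights are those of the integration formula \cite[Eq.~(8)]{maclin}; we read the denominator $M+1$ in the statement of their problem as $N+1$. We write $I_M^*$ for the infimum, and set $x_M=\sum_j\bar x_jb_j$ and $u_M=\sum_j\bar u_jb_j$. From now on, constants may depend on Problem $P$, on $C_t$ and on the solution of Problem $P$ under consideration.

The first result gives feasibility with a second-order relaxation bound. A control is \emph{piecewise} $\mathcal C^{1,1}$ if finitely many break points divide $[0,1]$ into intervals on whose closures it has $\mathcal C^{1,1}$ extensions.

\begin{thm}\label{thm:feas}
Let Assumption \ref{asm:data} hold, and let $(x,u,T)$ be feasible for Problem $P$ and qualified. Suppose that either
\begin{itemize}
\item[(a)] Problem $P$ is input-convex and $\Pi u$ has bounded variation, or
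\item[(b)] $u$ is piecewise $\mathcal C^{1,1}$ and some knot vector in $\cT$ contains its break points.
\end{itemize}
Then there are constants $C_0\ge1$ and $C$ such that, whenever $N\ge2$ and $C_0\eps^2\le\delta\le1$, Problem $P_M$ has a feasible point with $I_M\le I(x,u,T)+C\eps^2$.
\end{thm}

\textbf{Proof:} Steps (1)--(3) treat case (a), for any knot vector in $\cT$. Step (4) treats case (b).

\textbf{Step (1).} We average the trajectory and estimate the defect. After changing $u$ on a null set, we may assume that $u(t)\in U$ for all $t$ and that the pointwise variation $\Omega(t)$ of $\Pi u$ on $[0,t]$ is finite. Put
\[
\xi_j=\rho_jx,\qquad \bar u_j=\pi_ju\in U,\qquad
r_j^G=\int\big[G(\xi_j,u(t))-G(x(t),u(t))\big]d\pi_j(t)
\]
for $G\in\{f,F\}$. Since $f$ is affine and $F$ is convex in $u$, Lemma \ref{lem:avg}(i)--(ii) gives
\begin{equation}\label{eq:defect}
Tf(\xi_j,\bar u_j)-(\cD\xi)_j=Tr_j^f,\qquad
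\sum_jw_jF(\xi_j,\bar u_j)\le\int_0^1F(x,u)\,dt+\sum_jw_jr_j^F .
\end{equation}
We claim that
\begin{equation}\label{eq:r}
\max_j\|r_j^G\|\le C\eps,\qquad \max_J\Big\|\sum_{j\le J}w_jr_j^G\Big\|\le C\eps^2 .
\end{equation}
The first bound follows from localization, because $x$ is Lipschitz. For the second, expand $G(\cdot,v)$ about the mean $\xi_j$. The linear term integrates to zero, so
\begin{equation}\label{eq:mean}
G(\xi_j,v)=\int G(x(s),v)\,d\rho_j(s)+O(\eps^2)
\end{equation}
uniformly in $v\in U$. The function $\phi(t)=\int_0^tG_x(x,u)\dot x\,ds$ is Lipschitz, and \eqref{eq:Pi} yields
\[
G(x(s),u(t))-G(x(t),u(t))=\int_t^sG_x(x(s'),u(t))\dot x(s')\,ds'
=\phi(s)-\phi(t)+O\big(|s-t|\,|\Omega(s)-\Omega(t)|\big).
\]
Consequently,
\[
r_j^G=\rho_j\phi-\pi_j\phi+O(\eps^2)+O\Big(\iint|s-t|\,|\Omega(s)-\Omega(t)|\,d\rho_j(s)\,d\pi_j(t)\Big).
\]
Apply the triangle inequality through $\tau_j$ to both factors of the last integrand. The double integral is then at most
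\[
C\int(\eps+|t-\tau_j|)\,|\Omega(t)-\Omega(\tau_j)|\,d(\rho_j+\pi_j)(t).
\]
The two parts of Lemma \ref{lem:sum} now give \eqref{eq:r}.

\textbf{Step (2).} We show that the defect is close to the range of $\cD$, namely
\begin{equation}\label{eq:kappa}
\|\kappa_k(r^f)\|\le C\eps^2,\qquad k=1,\dots,K.
\end{equation}
Fix $k$ and use the local index $i$. Write $f(x,u)=B(x)\hat u$, where $\hat u=(1,u)$, and let
\[
Q_i=B(\xi_i)-B(\xi_0)-B'(\xi_0)(\xi_i-\xi_0).
\]
By Lemma \ref{lem:avg}(iii), $\|\xi_{i+1}-\xi_i\|\le C\ell_k/N$ and $\|\xi_i-\xi_0\|\le C\ell_k$. As $B'$ is Lipschitz, $\|Q_{i+1}-Q_i\|\le C\ell_k^2/N$. The piecewise linear function with values $Q_i$ at $i/N$ therefore has Lipschitz constant at most $C\ell_k^2$.

Jackson's theorem \cite{devore} states that a Lipschitz function $\psi$ on $[0,1]$ is uniformly within $C\Lip(\psi)/n$ of a polynomial of degree at most $n$. Since $\xi_i$ is also a polynomial of degree at most $n$, we obtain $B(\xi_i)=\tilde B(i)+O(\eps^2)$ with $\deg\tilde B\le n$. The product $\tilde B(i)(1,\bar u_i)$ has degree at most $2n-1<N$, so $\kappa_k$ annihilates it. Finally, $\kappa_k(\cD\xi)=0$ by Lemma \ref{lem:D}(i), and \eqref{eq:kappa} follows from \eqref{eq:defect}.

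\textbf{Step (3).} We correct the state. By Lemma \ref{lem:D}(i), there is a continuous array $\eta$ with
\[
\eta_0=0,\qquad (\cD\eta)_j=T\big(r_j^f-(-1)^i\kappa_k(r^f)\big),\qquad j=(k,i).
\]
Lemma \ref{lem:D}(ii), together with \eqref{eq:r} and \eqref{eq:kappa}, shows that $\max_j\|\eta_j\|\le C\eps^2$. For $\theta\in[0,\theta_0]$, define the continuous array
\begin{equation}\label{eq:recovery}
\bar x_j=\rho_jx^\theta+\eta_j-\tau_j\eta_M .
\end{equation}
Its end points are $x^\theta(0)$ and $x^\theta(1)$, so the boundary condition holds exactly. Expanding $g$ about the mean $\rho_jx^\theta$, as in \eqref{eq:mean}, gives
\[
g(\bar x_j)\le-\beta\theta+C_1\eps^2,
\]
with $C_1$ independent of $\theta$. Choose $\theta=C_1\eps^2/\beta$, which is at most $\theta_0$ if $C_0$ is large. Then \eqref{eq:path} holds and $\bar x_j=\xi_j+O(\eps^2)$. Since $\cD\tau=1$,
\[
(\cD\bar x)_j=Tf(\xi_j,\bar u_j)-T(-1)^i\kappa_k(r^f)+\theta\pi_j\dot\zeta-\eta_M
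=Tf(\bar x_j,\bar u_j)+O(\eps^2).
\]
This proves \eqref{eq:dyn} for large $C_0$. The bound on the cost follows from \eqref{eq:defect}, \eqref{eq:r} and the Lipschitz continuity of $E$ and $F$.

\textbf{Step (4).} In case (b), use knots that contain the break points, and take one-sided values at the ends of each segment. On every segment, $\ddot x$ is bounded and Lipschitz, with constants independent of the knots. Put
\[
\gamma_j=\frac{\ell_k^2\,i(N-i)}{2N^2(N-1)}\in[0,\eps^2/4],\qquad \xi_j=x(\tau_j)-\gamma_j\ddot x(\tau_j).
\]
The array $\xi$ is continuous, because $\gamma$ vanishes at the knots. From \eqref{eq:D}, we find $(\cD\gamma)_j=\ell_k(N-2i)/(2N^2)$. By Taylor's formula, $\cD$ maps the array $x(\tau_j)$ to
\[
\dot x(\tau_j)+(\cD\gamma)_j\ddot x(\tau_j)+O(\ell_k^2/N^2),
\]
and it maps the array $\gamma_j\ddot x(\tau_j)$ to $(\cD\gamma)_j\ddot x(\tau_j)+O(\eps^2)$. Hence $(\cD\xi)_j=\dot x(\tau_j)+O(\eps^2)$.

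Passing to a limit from within the segment shows that the path conditions of Definition \ref{def:cq} hold at $\tau_j$, with a cluster value $\omega_j$ of $\omega$. Set $\bar x_j=\xi_j+\theta\zeta(\tau_j)$ and $\bar u_j=u(\tau_j)+\theta\omega_j$. The boundary condition holds, $\bar u_j\in U$, and $g$ and $h$ are at most $-\beta\theta+C_1\eps^2$ at these control points. Choosing $\theta$ and $C_0$ as in Step (3) gives \eqref{eq:dyn} and \eqref{eq:path}. Finally, $\phi=F(x,u)$ is $\mathcal C^{1,1}$ on each segment, so \eqref{eq:moments} gives $\sum_jb_j(t)\phi(\tau_j)=\phi(t)+O(\eps^2)$. Integration yields the bound on the cost. \done

\medskip
The lower bound on $I_M^*$ requires stability of Problem $P$ under small violations of its constraints. A \emph{relaxed arc} $(x,\nu,T)$ consists of a Lipschitz function $x:[0,1]\to\conv X$, a measurable family $(\nu_t)$ of probability measures on $U$, and $T\in[T_-,T_+]$. An ordinary control is a family of point masses. We write $G(x,\nu)$ for $t\mapsto\int G(x(t),v)\,d\nu_t(v)$, and define $I(x,\nu,T)$ accordingly. The \emph{residual} of the arc is
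\[
R=\|\dot x-Tf(x,\nu)\|_{L^1}+\|e(x(0),x(1),T)\|+\|g(x)^+\|_{L^\infty}+\|h(x,\nu)^+\|_{L^1}.
\]

\begin{asm}\label{asm:calm}
Problem $P$ has a qualified optimal solution $(x^*,u^*,T^*)$, and there are $\alpha,\Lambda>0$ such that every relaxed arc satisfies
\begin{equation}\label{eq:growth}
I(x,\nu,T)+\Lambda R\ge I^*+\alpha\Delta^2,\qquad
\Delta:=\int_0^1\!\!\int\|\Pi(v-u^*(t))\|\,d\nu_t(v)\,dt .
\end{equation}
\end{asm}

This assumption concerns Problem $P$ alone. For $\Pi=0$, inequality \eqref{eq:growth} is a global form of Clarke's calmness condition \cite{clarke}, and it does not require a unique minimizer. Remark \ref{rem:check} and Corollary \ref{cor:linear} show how it can be checked. We call a feasible point of Problem $P_M$ \emph{$\delta$-optimal} if $I_M\le I_M^*+\delta$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{asm:data} and \ref{asm:calm} hold. Suppose that either
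\begin{itemize}
\item[(A)] Problem $P$ is input-convex, or
\item[(B)] $u^*$ is piecewise $\mathcal C^{1,1}$ and some knot vector in $\cT$ contains its break points.
\end{itemize}
Then there are constants $C_0\ge1$ and $C$ such that, whenever $K\ge1$, $N\ge2$ and $C_0C_t^2/(K^2N)\le\delta\le1$, Problem $P_M$ is feasible and
\begin{equation}\label{eq:main}
-C\delta\le I_M^*-I^*\le\frac{C}{K^2N}.
\end{equation}
In particular, $\delta=C_0C_t^2/(K^2N)$ gives $|I_M^*-I^*|=O(1/(K^2N))$. The $\delta$-optimal points have the following properties.

(i) $\|\Pi(u_M-u^*)\|_{L^1}\le C\sqrt\delta$, and $g(x_M(t))\le C/(K^2N)$ for all $t$.

(ii) In case (A), $u_M$ takes values in $U$, and
\[
\|\dot x_M-Tf(x_M,u_M)\|_{L^1}+|I(x_M,u_M,T)-I^*|\le C\delta .
\]

(iii) Suppose that (A) holds or that $\Pi$ is the identity. Then every sequence of such points with $\delta\to0$ has a subsequence along which $(x_M,u_M,T)$ converges to an optimal solution of Problem $P$. The states converge uniformly and the controls weakly in $L^2$. If $\Pi$ is the identity, the controls also converge in $L^1$.
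\end{thm}

\textbf{Proof:} We argue in four steps.

\textbf{Step (1).} We show that $\Pi u^*$ has bounded variation. This is clear in case (B). In case (A), we test \eqref{eq:growth} with translates of the minimizer, following the variational form of the difference quotient method \cite{savare}. For $0<\sigma<1/2$, let $s_\pm(t)=t\pm\min\{\sigma,t,1-t\}$. These are nondecreasing maps of $[0,1]$ onto itself, with $\dot s_++\dot s_-=2$. Define
\[
y=\tfrac12\sum_\pm x^*(s_\pm),\qquad \nu_t=\tfrac12\sum_\pm\dot s_\pm(t)\,[u^*(s_\pm(t))],
\]
where $[v]$ is the point mass at $v$. The function $y$ has the end points of $x^*$. Also $g(y)\le C\sigma^2$, because $y(t)$ is the midpoint of two points of $X$ at distance $O(\sigma)$.

For $G\in\{f,F\}$, put $\tilde G=\frac12\sum_\pm\dot s_\pm G(x^*(s_\pm),u^*(s_\pm))$. Then $\dot y=T^*\tilde f$ and $\int\tilde F\,dt=\int F(x^*,u^*)\,dt$. On the two end intervals of length $\sigma$, we have $\tilde G-G(y,\nu)=O(\sigma)$. On $[\sigma,1-\sigma]$, the vectors $x^*(s_\pm)-y$ are opposite, so Taylor's formula and \eqref{eq:Pi} give
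\[
\|\tilde G-G(y,\nu)\|\le C\sigma^2+C\sigma\|\Pi(u^*(t+\sigma)-u^*(t-\sigma))\| .
\]
For the arc $(y,\nu,T^*)$, the triangle inequality gives
\begin{equation}\label{eq:shift}
\int_\sigma^{1-\sigma}\|\Pi(u^*(t+\sigma)-u^*(t-\sigma))\|\,dt\le2\Delta .
\end{equation}
Thus \eqref{eq:growth} implies $\alpha\Delta^2\le C\sigma^2+C\sigma\Delta$, and so $\Delta\le C\sigma$. By \eqref{eq:shift}, the difference quotients of $\Pi u^*$ are bounded in $L^1$. Hence $\Pi u^*$ has bounded variation.

Theorem \ref{thm:feas} now gives feasibility and the upper bound in \eqref{eq:main}. Below, $u^*$ is a representative with values in $U$ such that $\Pi u^*$ has finite pointwise variation $\Omega(t)$ on $[0,t]$.

\textbf{Step (2).} We turn an arbitrary feasible point of Problem $P_M$ into a relaxed arc. Take $(x_M,\nu,T)$ with $\nu_t=\sum_jb_j(t)[\bar u_j]$. By \eqref{eq:dyn} and \eqref{eq:path}, the array $\cD\bar x$ is bounded by a constant. Since each $\tau_j$ lies in its cell, Lemma \ref{lem:D}(ii) gives $\|\bar x_j-\bar x_{j'}\|\le C(\eps+|\tau_j-\tau_{j'}|)$. It follows from \eqref{eq:moments} that
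\[
\|\bar x_j-x_M(t)\|\le C(\eps+|t-\tau_j|),\qquad \sum_jb_j(t)\|\bar x_j-x_M(t)\|^2\le C\eps^2 .
\]
Expanding $g$ about $x_M(t)$ therefore gives
\begin{equation}\label{eq:g}
g(x_M(t))\le\sum_jb_j(t)g(\bar x_j)+C\eps^2\le C\eps^2 .
\end{equation}
For $G\in\{f,F,h\}$, the identity $\sum_jb_j(\bar x_j-x_M)=0$ lets us write
\[
\sum_jb_jG(\bar x_j,\bar u_j)-G(x_M,\nu)
=\sum_jb_j\big[G_x(x_M,\bar u_j)-G_x(x_M,u^*)\big](\bar x_j-x_M)+O(\eps^2).
\]
By \eqref{eq:Pi}, the $L^1$ norm of this expression is at most $C(\Theta+\eps^2)$, where
\[
\Theta=\sum_jw_j\int\|\Pi(\bar u_j-u^*(t))\|\,(\eps+|t-\tau_j|)\,d\lambda_j(t).
\]
Now $\dot x_M=T\sum_jb_jf(\bar x_j,\bar u_j)+O(\delta)$, $\sum_jb_jh(\bar x_j,\bar u_j)\le0$, $\int b_j\,dt=w_j$ and $\eps^2\le\delta$. Hence
\begin{equation}\label{eq:res}
R+|I(x_M,\nu,T)-I_M|\le C(\delta+\Theta).
\end{equation}

\textbf{Step (3).} We absorb $\Theta$ into the growth term. The numbers $a_j=\|\Pi(\bar u_j-u^*(\tau_j))\|$ differ from $\|\Pi(\bar u_j-u^*(t))\|$ by at most $|\Omega(t)-\Omega(\tau_j)|$. Also,
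\[
\Delta=\sum_jw_j\int\|\Pi(\bar u_j-u^*(t))\|\,d\lambda_j(t).
\]
Two applications of Lemma \ref{lem:sum}(i) give
\[
\Theta\le C\eps\sum_jw_ja_j+C\eps^2\le C\eps\Delta+C\eps^2 .
\]
By \eqref{eq:growth} and \eqref{eq:res}, we get $I^*+\alpha\Delta^2\le I_M+C\delta+C\eps\Delta$. Young's inequality then yields
\[
I^*+\tfrac\alpha2\Delta^2\le I_M+C\delta
\]
for every feasible point. This proves the lower bound in \eqref{eq:main}.

A $\delta$-optimal point has $I_M\le I^*+C\delta$. Thus $\Delta\le C\sqrt\delta$ and $\Theta\le C\delta$, and
\begin{equation}\label{eq:near}
R+|I(x_M,\nu,T)-I^*|\le C\delta .
\end{equation}
Statement (i) follows from $\|\Pi(u_M-u^*)\|_{L^1}\le\Delta$ and \eqref{eq:g}. In case (A), the mean $u_M$ of $\nu$ lies in $U$. Replacing $\nu$ by $u_M$ leaves $R$ unchanged and does not increase the cost, while \eqref{eq:growth} gives $I(x_M,u_M,T)\ge I^*-\Lambda R$. This proves (ii).

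\textbf{Step (4).} We pass to the limit. The functions $x_M$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $x_M\to x^\infty$ uniformly, $T\to T^\infty$, and $u_M\to u^\infty$ weakly in $L^2$. The boundary condition and the state constraint hold for the limit.

In case (A), $u^\infty$ takes values in the closed convex set $U$. The dynamics pass to the limit by (ii), because $f$ is affine in $u$. Convexity of $F$ in $u$ gives $I(x^\infty,u^\infty,T^\infty)\le\liminf I(x_M,u_M,T)\le I^*$.

If $\Pi$ is the identity, then $\Delta\to0$ implies $u^\infty=u^*$ and $G(x_M,\nu)\to G(x^\infty,u^*)$ in $L^1$ for $G\in\{f,F,h\}$. By \eqref{eq:near}, the limit is feasible and has cost $I^*$. This proves (iii). \done

\begin{rem}\label{rem:check}
Without mixed constraints, it suffices to check \eqref{eq:growth} for ordinary controls, with states in a neighborhood of $\conv X$. Indeed, every $\nu$ is a limit of ordinary controls $u_m$ in the sense of relaxed controls \cite{warga}. The states $x_m(t)=x(t)+T\int_0^t(f(x,u_m)-f(x,\nu))\,ds$ converge uniformly to $x$, and $I$, $R$ and $\Delta$ converge as well.

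Suppose further that $T$ is fixed, $e=x(0)-x_0$, and all trajectories from $x_0$ stay in a compact subset of $\{g<0\}$. Gronwall's inequality then reduces \eqref{eq:growth} to
\[
I\ge I^*+\alpha\|\Pi(u-u^*)\|_{L^1}^2
\]
along trajectories. This holds automatically if $\Pi=0$. In general it follows from global quadratic growth in $L^2$, or from the global form of the $L^1$ growth used for bang-bang problems \cite{casas}.
\end{rem}

\begin{rem}
For input-convex problems, convergence itself does not require \eqref{eq:growth}. Let Assumption \ref{asm:data} hold, let some optimal solution be qualified, and let $C_0\eps\le\delta\to0$ with $C_0$ large. Take $\eta=0$ in \eqref{eq:recovery}. The first bound in \eqref{eq:r}, which uses no regularity of the control, gives feasibility and $I_M^*\le I^*+C\eps$. Since always $\Theta\le C\eps$, \eqref{eq:res} shows that $\delta$-optimal points satisfy $R\le C\delta$ and $I(x_M,u_M,T)\le I_M^*+C\delta$. Step (4) then gives the conclusion of (iii), with weak convergence of the controls, and $I_M^*\to I^*$.
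\end{rem}

\section{Knot Placement}\label{sec:knots}
The knotting method of \cite{maclin} detects discontinuities and then optimizes their locations. In case (A) of Theorem \ref{thm:main}, the rate for the cost holds without this procedure, for instance on uniform knots. In case (B), one may let $\cT$ consist of all knot vectors satisfying \eqref{eq:mesh} with $C_t=2$. For large $K$, one of these contains the break points, which therefore need not be known. The bound \eqref{eq:mesh} should be kept when the knots are optimized. Without it, \eqref{eq:sharp} below gives $I_M^*\le I^*-1/(6N)$ for every $K$.

Knot placement still matters for the control. By the Cauchy--Schwarz inequality,
\[
\sum_j|\dot b_j(t)|=\frac{N\sum_jb_j(t)|\tau_j-t|}{(t-t_{k-1})(t_k-t)}\le\sqrt{\frac N{(t-t_{k-1})(t_k-t)}}
\]
on the $k$th segment. Thus $\|\dot u_M\|\le C\sqrt N/\ell_k$ on its middle half. If a step control $u^*$ jumps at the midpoint of a segment of length $1/K$, then $\|u_M-u^*\|_{L^1}$ is at least a constant times $1/(K\sqrt N)$. This matches Theorem \ref{thm:main}(i) when $\Pi$ is the identity and $\delta=C_0\eps^2$.

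\section{Examples}\label{sec:examples}
We first verify the hypotheses for a class of problems, and then show the limits of Theorem \ref{thm:main}.

\subsection*{Bang-Bang, Chattering and State-Constrained Problems}
\begin{cor}\label{cor:linear}
Let Assumption \ref{asm:data} hold, with $T$ fixed and no mixed constraints. Let $f=Ax+Bu$ and $F=F_1(x)+F_2(u)$, where $U$, $F_2$ and the components of $g$ are convex. Let $x(0)$ be prescribed. Let $x(1)$ be free, or prescribed in the interior of the set reachable without state constraints. Suppose that some feasible trajectory $\hat x$ satisfies $g(\hat x(t))<0$ on $[0,1]$. Then the hypotheses of Theorem \ref{thm:main}(A) hold with $\Pi=0$.
\end{cor}

\textbf{Proof:} An optimal solution exists by weak compactness and lower semicontinuity. Choose $\beta>0$ with $g(\hat x)\le-\beta$. By convexity, the solution is qualified with $\zeta=\hat x-x^*$ and $\omega=0$.

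Given a relaxed arc, replace $\nu$ by its mean, which does not increase the cost. Solve the dynamics with this control from the prescribed initial state. The resulting trajectory is uniformly within $CR$ of $x$.

Suppose that it misses a prescribed final state $x_f$ by $z\ne0$, where $\|z\|\le CR$. Let the closed ball of radius $r>0$ about $x_f$ be reachable. Form the convex combination with a trajectory ending at $x_f-rz/\|z\|$, giving the latter the weight $\|z\|/(\|z\|+r)$. This restores the final state.

The state constraints are now violated by at most some $s\le CR$. A convex combination with $\hat x$, with weight $s/(s+\beta)$ on $\hat x$, is feasible. Each operation changes the cost by $O(R)$, so $I^*\le I(x,\nu,T)+CR$. \done

\medskip
In the following examples, $g$ is an inactive bound on $\|x\|^2$. The bang-bang example of \cite{maclin} has a linear cost, $\dot y=y+u$, $0\le u\le2$, $y(0)=4$ and $y(2)=39.392$. Its reachable interval contains $[30,42]$, so the corollary applies.

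The corollary also applies to Fuller's problem of minimizing $\int_0^Ty^2dt$ subject to $\ddot y=u$ and $|u|\le1$, with free final state. For a nonzero initial state and large $T$, the optimal control switches infinitely often \cite{zelikin}, and its variation is infinite. With $\delta=C_0\eps^2$, the cost error on uniform knots is nevertheless $O(1/(K^2N))$.

\subsection*{Sharpness of the Rate}
Take $T=1$ and minimize $-\int_0^1x^2dt$ subject to $\dot x=u\in[0,1]$, $x(0)=0$ and $x^2\le9$. Corollary \ref{cor:linear} applies, with $x^*(t)=t$ and $I^*=-1/3$. For any knots and any $\delta\in[0,1]$, the arrays $\bar u_j=1$ and $\bar x_j=(1+\delta)\tau_j$ are feasible. Since $\sum_jw_j\tau_j^2=\frac13+\frac1{6N}\sum_k\ell_k^3$,
\begin{equation}\label{eq:sharp}
I^*-I_M^*\ge\frac{2\delta}3+\frac1{6N}\sum_k\ell_k^3\ge\frac{2\delta}3+\frac1{6K^2N}.
\end{equation}
Thus no choice of knots or relaxation bound improves the rate, and the term $\delta$ in \eqref{eq:main} is necessary.

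\subsection*{Failure under Weaker Growth}
Let $q\ge2$ be an integer. Take $T=1$, $\dot x_1=u\in[0,1]$, $\dot x_2=1$, $x(0)=0$ and $\|x\|^2\le9$, with
\[
I=-\tfrac12x_1(1)^2+\int_0^1(x_1+x_2^q)\,u\,dt .
\]
Along trajectories, $I=\int_0^1t^qu\,dt\ge\|u\|_{L^1}^{q+1}/(q+1)$. Hence $u^*=0$ and $I^*=0$. As in Remark \ref{rem:check}, the hypotheses of Theorem \ref{thm:main} hold with $\Pi=1$, except that $\Delta^2$ is replaced by $\Delta^{q+1}$.

Use uniform knots, put $\ell=1/K$, and let $\bar x_{2,j}=\tau_j$. On each of the first $m=\lfloor K(12KN)^{-1/q}\rfloor$ segments, take
\[
\bar u=(1,1/N,0,\dots,0),\qquad \bar x_1=(a,a+\ell/N,\dots,a+\ell/N),
\]
where $a$ is fixed by continuity and $x_1(0)=0$. On the remaining segments, take $\bar u=0$ and $\bar x_1$ constant. Then \eqref{eq:dyn} holds with $\delta=0$. Counting the increment of $-x_1^2/2$, each of the first $m$ segments contributes at most
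\[
\frac{\ell^2}{N^2}\Big(\frac1{N+1}-\frac12\Big)+\frac{t_k^q\,\ell}N\le-\frac{\ell^2}{12N^2}
\]
to $I_M$. Therefore $I^*-I_M^*\ge m/(12K^2N^2)$ for every $\delta\ge0$. For fixed $N$, this lower bound is of order $K^{-1-1/q}$. In particular, cubic growth does not give second-order convergence, even for a constant optimal control.

\subsection*{Degree One and Sampled Coefficients}
Consider $\dot x_1=x_2$, $\dot x_2=1$, $T=1$. If $N=1$, the two constraints \eqref{eq:dyn} of a segment involve the same slope. The increment of $\bar x_2$ is then at most $2\delta$ and at least $(1-\delta)\ell_k$. Feasibility forces $\delta\ge1/(2K+1)$, so the restriction $N\ge2$ cannot be dropped.

For any $N$, the samples of $x=(t^2/2,t)$ leave the residual $\ell_k/(2N)$ at the first control point of each segment. The sampled coefficients used in \cite[Theorem 1]{maclin} therefore cannot replace the constructions of Theorem \ref{thm:feas}.

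\section{Conclusion}\label{sec:conclusion}
Under Assumptions \ref{asm:data} and \ref{asm:calm}, and with a suitable relaxation bound, the optimal cost of the composite Bernstein method of degree $N\ge2$ converges at the sharp rate $1/(K^2N)$. Input-convex problems require no regularity of the optimal control, and no condition on the knots beyond the bound on the segment lengths. General problems require a piecewise $\mathcal C^{1,1}$ optimal control whose break points are available as knots. The estimates concern global minimizers of the nonlinear program, up to the tolerance $\delta$. Mixed constraints with merely measurable controls are not covered.

\appendices
\section{Proof of Lemma \ref{lem:D}}\label{app:D}
Fix a segment of length $\ell$ and use local indices. Put $d_i=a_{i+1}-a_i$ for $0\le i<N$, $d_{-1}=d_N=0$, and $v=\cD a$. Equation \eqref{eq:D} is equivalent to
\begin{equation}\label{eq:tele}
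\binom{N-1}{i-1}d_{i-1}+\binom{N-1}id_i=\frac\ell N\binom Niv_i,\qquad 0\le i\le N .
\end{equation}
The alternating sum of the left sides vanishes, so $\kappa_k(v)=0$. The map $(d_0,\dots,d_{N-1})\mapsto v$ is injective. By counting dimensions, its range is the kernel of $\kappa_k$. Adding a constant on each segment gives continuity and the prescribed first entry. This proves (i).

Let $V=\max_i\|v_i\|$. Solving \eqref{eq:tele} from the left and using $N\binom{N-1}i=(N-i)\binom Ni$, we obtain
\[
\|d_i\|\le\frac{\ell V}{N-i}\sum_{l=0}^i\binom N{i-l}\Big/\binom Ni .
\]
The $l$th ratio equals $\prod_{r=0}^{l-1}\frac{i-r}{N-i+1+r}$, which is nondecreasing in $i$. For $i\le n$, the sum is thus at most $2^N/\binom Nn\le2\sqrt N$. Hence $\|d_i\|\le4\ell V/\sqrt N\le4\eps V$. Reversing the order of the control points gives the same bound for $i>n$.

Summing \eqref{eq:D} gives
\[
\frac\ell{N+1}\sum_{l=0}^iv_l=a_i-a_0+\frac{N-i}{N+1}\,d_i .
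\]
The last term vanishes for a complete segment. Adding these identities over the segments up to the index $J$ proves (ii). \done

\section{Proof of Lemma \ref{lem:avg}}\label{app:avg}
We use two classical operators on each segment: the Durrmeyer operator $\cV$ \cite{derriennic}, and the genuine Bernstein--Durrmeyer operator $\cU$ of Chen and of Goodman and Sharma (see \cite{gonska}). We compose them with smoothing operators built from the Peano kernel of the quadrature rule $\int\cU\psi\,dt$.

\emph{The local operators.} Let $b_{l,d}$ be the Bernstein basis of degree $d$ on the $k$th segment. With integrals taken over that segment, define
\[
\cV\varphi=\sum_{l=0}^{n-1}\Big(\frac n{\ell_k}\int\varphi\,b_{l,n-1}\Big)b_{l,n-1},\qquad
\cU\psi=\sum_{l=0}^n\psi_l\,b_{l,n},
\]
where $\psi_0=\psi(t_{k-1})$, $\psi_n=\psi(t_k)$, and $\psi_l=\frac{n-1}{\ell_k}\int\psi\,b_{l-1,n-2}$ for $0<l<n$. Every coefficient is an integral against a probability measure. Integration by parts gives $\psi_{l+1}-\psi_l=\int\dot\psi\,b_{l,n-1}$, so $(\cU\psi)'=\cV\dot\psi$. Also $\int\cV\varphi=\int\varphi$. For $\psi\in\mathcal C^2$, the error formula of the trapezoidal rule gives
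\begin{equation}\label{eq:peano}
\int\cU\psi=\frac{\ell_k(\psi_0+\psi_n)}{n+1}+\frac{n-1}{n+1}\int\psi=\int(\psi+p\,\ddot\psi),\qquad
p(t)=\frac{(t-t_{k-1})(t_k-t)}{n+1}.
\end{equation}

\emph{The smoothing operators.} The function $c=\eps^2-p$ is Lipschitz on $[0,1]$. Since $n+1>N/2$, it satisfies $\eps^2/2\le c\le\eps^2$ and $|\dot c|\le2\eps$. For continuous $\phi$, let $\psi=\cR\phi\in\mathcal C^2$ solve
\[
\psi-c\,\ddot\psi=\phi,\qquad \psi(0)=\phi(0),\qquad \psi(1)=\phi(1).
\]
By the maximum principle, $\cR$ is well defined and positive, and $\cR1=1$. For $\varphi\in L^2$, let $z=\cS\varphi\in H^1(0,1)$ be the Lax--Milgram solution of
\begin{equation}\label{eq:S}
\int_0^1(zv+c\,\dot z\dot v)\,dt=\int_0^1\varphi v\,dt\qquad\text{for all }v\in H^1(0,1).
\end{equation}
The operator $\cS$ is bounded on $L^2$, and $\cS1=1$. Taking $v=\min\{z,0\}$ shows that it is positive, and $v=1$ shows that it preserves integrals.

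If $\phi$ is Lipschitz and $\psi=\cR\phi$, then $c\ddot\psi=\psi-\phi$ vanishes at $0$ and $1$. Integration by parts shows that $z=\dot\psi$ solves \eqref{eq:S} with $\varphi=\dot\phi$. Thus $(\cR\phi)'=\cS\dot\phi$, and $\Lip\cR\phi\le\Lip\phi$.

\emph{The measures.} Define $\rho_j\phi$ and $\pi_j\varphi$ as the $j$th control points of $\cU\cR\phi$ and $\cV\cS\varphi$, after elevation to degree $N$. Under elevation from degree $d$, the $i$th new coefficient is the average of the old ones with the hypergeometric weights
\begin{equation}\label{eq:hyper}
\binom il\binom{N-i}{d-l}\Big/\binom Nd,\qquad l=0,\dots,d .
\end{equation}
Hence $\rho_j$ and $\pi_j$ are probability measures, and $\pi_j$ has an $L^2$ density.

Statement (i) holds because $\cU$ interpolates at the knots, $\cR$ preserves the end values, and $(\cU\cR\phi)'=\cV\cS\dot\phi$. The weights \eqref{eq:hyper} are polynomials in $i$ of degree $d$, which gives the degrees in (iii). The quantities $N(\rho_{(k,i+1)}\phi-\rho_{(k,i)}\phi)/\ell_k$ are the coefficients of $\cV\cS\dot\phi$ in degree $N-1$. They are averages of $\dot\phi$, which completes (iii).

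Next, $\sum_jw_j\pi_j\varphi=\int_0^1\cV\cS\varphi=\int_0^1\varphi$. With $\psi=\cR\phi$, Equation \eqref{eq:peano} and $p=\eps^2-c$ give
\[
\sum_jw_j\rho_j\phi=\int_0^1(\psi-c\,\ddot\psi)\,dt+\eps^2\int_0^1\ddot\psi\,dt
=\int_0^1\phi\,dt+\eps^2\big(\dot\psi(1)-\dot\psi(0)\big).
\]
This proves (ii).

\emph{Localization.} First omit $\cR$ and $\cS$, and rescale the segment to $[0,1]$. Hoeffding's inequality \cite{hoeffding} states that the number of successes in $m$ draws, with or without replacement, deviates from its mean by $s$ or more with probability at most $2\exp(-2s^2/m)$. The $l$th smallest of $m$ independent uniform variables exceeds $s$ exactly when fewer than $l$ of them lie in $[0,s]$. Its fourth moment about $l/m$ is therefore $O(m^{-2})$. This variable has density $m\,b_{l-1,m-1}$.

It follows that $(\lambda_j)$ is localized. It also follows that the $l$th coefficient measure of $\cV$ (degree $d=n-1$) or of $\cU$ (degree $d=n$) has fourth moment $O((d+1)^{-2})$ about $l/(d+1)$. Under the weights \eqref{eq:hyper}, the index $l$ has mean $di/N$ and fourth central moment $O(d^2)$. Since $d+1\ge N/3$, the $i$th elevated measure has fourth moment $O(N^{-2})$ about $i/N$. In the original scale, this is $O(\eps^4)$ about $\tau_j$.

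It remains to include the smoothing. Let $\phi=(t-\tau_j)^4$ and $W=2\phi+C_2\eps^4$. Both $W-c\ddot W$ and $W-(c\dot W)'$ are at least
\[
2\phi+C_2\eps^4-24\eps^2(t-\tau_j)^2-16\eps|t-\tau_j|^3,
\]
which is at least $\phi$ for a large absolute constant $C_2$. Since $W\ge\phi$ at the end points, the maximum principle gives $\cR\phi\le W$. Since $\dot W(0)\le0\le\dot W(1)$, the function $W$ is a supersolution of \eqref{eq:S}, and testing with $(\cS\phi-W)^+$ gives $\cS\phi\le W$. The unsmoothed measures integrate $W$ to $O(\eps^4)$. Hence $(\rho_j)$ and $(\pi_j)$ are localized. \done

\section{Proof of Lemma \ref{lem:sum}}\label{app:sum}
Extend $\Omega$ by its end values outside $[0,1]$. For $l\ge1$, the set $\{t:(l-1)\eps\le|t-\tau_j|<l\eps\}$ has $\mu_j$-measure at most $Cl^{-4}$. For $t$ in this set and any $s$ in the $j$th cell, the integrand in (i) is at most
\[
(l+1)\eps\,\big[\Omega(s+(l+1)\eps)-\Omega(s-(l+1)\eps)\big].
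\]
The bracket has integral $2(l+1)\eps(\Omega(1)-\Omega(0))$ over the real line. Integrating in $s$ over each cell and summing over $j$ and $l$, we bound the left side of (i) by
\[
C\eps^2\big(\Omega(1)-\Omega(0)\big)\sum_{l\ge1}\frac{(l+1)^2}{l^4}.
\]
The series converges, which proves (i).

For (ii), subtract a constant so that $\phi(\tau_J)=0$, and put $\tilde\phi(t)=\phi(\min\{t,\tau_J\})$. For $\mu\in\{\rho,\pi\}$,
\[
\sum_{j\le J}w_j\mu_j\phi-\sum_jw_j\mu_j\tilde\phi
=\sum_{j\le J}w_j\int_{t>\tau_J}\phi\,d\mu_j-\sum_{j>J}w_j\int_{t<\tau_J}\phi\,d\mu_j .
\]
In every integral on the right, $\tau_J$ lies between $t$ and $\tau_j$. Thus $\|\phi(t)\|\le|t-\tau_j|\Lip\phi$, and $|\Omega(t)-\Omega(\tau_j)|\ge1$ for $\Omega(t)=\operatorname{sign}(t-\tau_J)$. By (i), the right side is $O(\eps^2\Lip\phi)$. Finally, Lemma \ref{lem:avg}(ii) gives $\|\sum_jw_j(\rho_j\tilde\phi-\pi_j\tilde\phi)\|\le2\eps^2\Lip\phi$. Combining these bounds proves (ii). \done

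\end{document}
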